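\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Consensus with non-periodic sampled-data exchange\\ and uncertain undirected topology: the exact sampling margin\\ of the PD protocol for damping ratio at least $0.43$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study double integrators that run a PD consensus protocol on a fixed, connected, undirected graph. Each agent measures its own state continuously and receives the states of its neighbors at common, arbitrarily spaced instants. When the damping ratio of the protocol is at least $\zeta_c\approx0.4287$, the exact bound on the inter-sampling intervals that guarantees consensus is the first root of an explicit scalar equation. It depends on the graph only through the smallest eigenvalue of the weighted adjacency matrix, and the constant $\zeta_c$ cannot be lowered. For all positive gains, we characterize the graphs that reach consensus whatever the bound on the intervals. We also compute the best bound that a quadratic Lyapunov function at the sampling instants can certify. For unknown topology and damping below $\zeta_c$, this bound is within a factor two of the true margin, and it is asymptotically exact as the damping vanishes. No estimate of the connectivity is needed.
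\end{abstract}

\section{Introduction}

In a team of mobile robots, each agent can read its own sensors almost continuously, while messages from other agents arrive at irregular times. A basic design question is how long the gaps between messages may be before the agents fail to agree. We call the supremum of the safe bounds the \emph{sampling margin}. Since the communication graph is often unknown, the margin should be expressed through as little topological information as possible.

Zareh \emph{et al.} \cite{etfa} posed this problem for double integrators with a PD protocol and gave sufficient linear matrix inequalities (LMIs) for each eigenvalue of the weighted adjacency matrix. In \cite[Theorems 3 and 4]{source}, which is our starting point, they replaced these by four LMIs that use only an upper bound $\bar\lambda$ on the second largest eigenvalue. They left open the analytic determination of the admissible $\bar\lambda$.

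Several general tools apply to each mode of the network; see the survey \cite{survey}. Fridman \cite{fridman}, Seuret \cite{seuret} and Briat \cite{briat} gave tests that produce a quadratic function decreasing along the sampling instants. Hetel \emph{et al.} \cite{hetel} and Fiacchini and Mor\u{a}rescu \cite{fiacchini} characterized stability by quasi-quadratic and polyhedral Lyapunov functions, which are sought numerically for each given system. Sevim and Goren-Sumer \cite{sevim} used an explicit contraction norm to obtain sufficient conditions for double integrators whose own state is also sampled. For the PD protocol with a constant delay in place of sampling, Cepeda-Gomez and coauthors \cite{cepeda,exigent} found the exact delay margin and showed that the smallest eigenvalue determines it. We are not aware of a corresponding result for non-periodic sampling, where arbitrary products of non-commuting matrices have to be controlled.

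This paper provides one. Let $k_p,k_d>0$ be the gains, $\zeta=k_d/(2\sqrt{k_p})$ the damping ratio, and $\lambda_n$ the smallest eigenvalue of the weighted adjacency matrix of a fixed connected undirected graph. We prove the following.
\begin{itemize}
\item If $\zeta\ge\zeta_c\approx0.4287$, the sampling margin equals $h_F/\sqrt{k_p}$, where $h_F$ is the first positive root of
\[
\cosh\zeta h+\cos\omega h+\lambda_n\Big(\sinh\zeta h+\zeta\,\frac{\sin\omega h}{\omega}\Big)=0,\qquad \omega^2=1-\zeta^2,
\]
and $h_F=\infty$ if there is no root. For an unknown graph one sets $\lambda_n=-1$. For every $\zeta<\zeta_c$ this formula fails at $\lambda_n=-1$.
\item For all gains, the margin is infinite if and only if $\lambda_n>-\nu_m$, for an explicit $\nu_m\in(0,1)$ that depends on $\zeta$. Nonnegative eigenvalues never restrict the sampling. Thus no bound on $\lambda_2$ other than $\lambda_2<1$ is needed, which answers the question in \cite{source}.
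\item For all gains, an explicit bound $h_Q\le h_F$ guarantees consensus, and no quadratic Lyapunov function at the sampling instants certifies more. In particular, our condition holds whenever the LMIs of \cite{source} do.
\item If $\zeta<\zeta_c$ and the graph is unknown, we do not obtain the exact margin. We show that $h_Q/\sqrt{k_p}$ is within a factor two of it, and within a factor $1+O(\zeta^2)$ as $\zeta\to0$.
\end{itemize}
The modal decomposition is that of \cite{cepeda,etfa}. The new step is that the Cayley transforms of all one-step matrices of a mode are self-adjoint for a single indefinite form. This reduces the Lyapunov inequality to a scalar one, which we settle by a Wronskian argument of Sturm type.

Section~\ref{sec:prel} collects notation and a lemma on scalar functions. Section~\ref{sec:prob} states the problem, and Section~\ref{sec:conv} contains the main results. Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:concl} lists what remains open.

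\section{Notation and Preliminaries}\label{sec:prel}

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes without self loops. Node $i$ has neighbor set $\mathcal N_i$ and degree $\delta_i$. If $A_d$ is the adjacency matrix, the weighted adjacency matrix is $W_d=\diag(\delta_i)^{-1}A_d$. It is stochastic, irreducible, similar to a symmetric matrix and has zero trace. Its eigenvalues therefore satisfy
\[
1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge-1,\qquad\lambda_n<0 .
\]

Fix $\zeta>0$. Put $\omega^2=1-\zeta^2$, $C(h)=\cos\omega h$ and $S(h)=\sin(\omega h)/\omega$. For $\zeta=1$ this means $C=1$ and $S=h$, and for $\zeta>1$ these are the corresponding real hyperbolic functions. In all cases
\[
S'=C,\qquad C'=-\omega^2S,\qquad C^2+\omega^2S^2=1 .
\]
Let $h_\pi=\pi/\omega$ if $\zeta<1$ and $h_\pi=\infty$ otherwise, so that $S>0$ on $(0,h_\pi)$. For all $h>0$,
\begin{equation}\label{eq:basic}
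|C|<\cosh\zeta h,\qquad \zeta|S|<\sinh\zeta h .
\end{equation}
With $D=\cosh\zeta h-C$, define the following functions of $h>0$:
\begin{equation}\label{eq:abc}
\alpha=\frac{\sinh\zeta h-\zeta S}{D},\qquad \beta=\frac SD,\qquad \gamma=\frac{\sinh\zeta h+\zeta S}{D}=\alpha+2\zeta\beta .
\end{equation}
By \eqref{eq:basic}, $D$, $\alpha$ and $\gamma$ are positive. Moreover
\begin{equation}\label{eq:lim}
\alpha\gamma+\beta^2=\frac{\cosh\zeta h+C}{D},\qquad \lim_{h\to0}h\,(\alpha,\beta,\gamma)=(0,2,4\zeta).
\end{equation}
Finally, set
\begin{equation}\label{eq:phi}
\rho=\frac\beta\gamma,\qquad \Lambda=\frac{\cosh\zeta h+C}{\sinh\zeta h+\zeta S},\qquad
\phi(q,h)=\alpha+2\beta q-\gamma q^2=\Lambda-\gamma(q-\rho)^2 .
\end{equation}
The function $\phi$ is concave in $q$ and $\phi(0,h)>0$. Hence
\begin{equation}\label{eq:conc}
\phi(sq,h)\ge s\,\phi(q,h)\qquad(0\le s\le1).
\end{equation}
By \eqref{eq:lim}, $\phi(q,h)\to+\infty$ as $h\to0$ whenever $0<q<1/\zeta$.

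\begin{lemma}\label{lem:scalar}
The following hold for every $\zeta>0$.
\begin{enumerate}
\item[(a)] On $(0,h_\pi)$, $\rho$ is strictly decreasing and $0<\rho<1/(2\zeta)$.
\item[(b)] Let $\ell\in(0,h_\pi)$ and $\nu=\phi(q,\ell)>0$. If $\partial_h\phi(q,\ell)\le0$, then $\phi(q,h)>\nu$ for $0<h<\ell$. If $\partial_h\phi(q,\ell)=0$, then also $\phi(q,h)>\nu$ for all $h>\ell$.
\item[(c)] $\Lambda$ has a unique global minimizer $h_m$ on $(0,\infty)$. It satisfies $h_m<h_\pi$, and $\Lambda'<0$ on $(0,h_m)$. With $\nu_m=\Lambda(h_m)$ and $q_m=\rho(h_m)$,
\[
0<\nu_m<1,\qquad q_m=\zeta(1-\nu_m^2),\qquad \phi(q_m,h)\ge\nu_m\quad\text{for all }h>0 .
\]
\end{enumerate}
\end{lemma}

{\em Proof:} (a) We have $1/\rho=\zeta+\sinh(\zeta h)/S$, which tends to $2\zeta$ as $h\to0$. The numerator of its derivative is $\zeta S\cosh\zeta h-C\sinh\zeta h$. This vanishes at $0$ and has derivative $S\sinh\zeta h>0$ on $(0,h_\pi)$.

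(b) Let $g=D\,(\phi(q,\cdot)-\nu)$. Then
\[
g=f+\big(2q-\zeta(1+q^2)\big)S+\nu C,\qquad f=(1-q^2)\sinh\zeta h-\nu\cosh\zeta h ,
\]
so $g(0)=g(\ell)=0$ and $g''+\omega^2g=f$. The Wronskian $U=g'S-gC$ satisfies $U(0)=0$ and $U'=fS$.

If $1-q^2\le\nu$, then $f<0$ on $[0,\infty)$. Otherwise $f$ is a positive multiple of $\sinh\zeta(h-\ell_0)$ for some $\ell_0>0$. Thus on $(0,h_\pi)$ the function $U$ first decreases strictly and then possibly increases strictly. Since $U(\ell)=g'(\ell)S(\ell)\le0$, we get $U<0$ on $(0,\ell)$. As $(g/S)'=U/S^2$ and $g(\ell)=0$, it follows that $g>0$ on $(0,\ell)$.

If $g'(\ell)=0$, then $U(\ell)=0$. This forces the second alternative for $f$, with $\ell_0<\ell$, so $f$ and $f'$ are positive on $[\ell,\infty)$. Put $H(t)=\int_0^tS=2S(t/2)^2\ge0$. For $h>\ell$, variation of constants and integration by parts give
\[
g(h)=\int_\ell^hS(h-s)f(s)\,ds=H(h-\ell)f(\ell)+\int_\ell^hH(h-s)f'(s)\,ds>0 .
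\]

(c) Let $a$ and $b$ be the numerator and denominator of $\Lambda$ in \eqref{eq:phi}. Then $a'=\zeta b-S$ and $b'=\zeta a$, so
\begin{equation}\label{eq:ric}
\Lambda'=\zeta(1-\Lambda^2)-\rho .
\end{equation}
As $h\to0$, $\Lambda\to+\infty$ and $\Lambda'\to-\infty$. If $\zeta<1$, then $\rho(h_\pi)=0$ and $\Lambda(h_\pi)=\tanh(\zeta h_\pi/2)$, so $\Lambda'(h_\pi)>0$. If $\zeta\ge1$, then as $h\to\infty$ we have $\Lambda\to1$ and $a-b=e^{-\zeta h}+C-\zeta S\to-\infty$. So $\Lambda$ approaches $1$ from below, and $\Lambda'$ is positive somewhere.

In both cases $\Lambda'$ has a first zero $h_m\in(0,h_\pi)$. By \eqref{eq:ric}, $q_m=\zeta(1-\nu_m^2)$, and $q_m>0$ gives $\nu_m<1$. By \eqref{eq:basic}, $\nu_m>0$. By \eqref{eq:phi},
\begin{equation}\label{eq:env}
\phi(q,h)=\Lambda(h)\quad\text{and}\quad\partial_h\phi(q,h)=\Lambda'(h)\qquad\text{at }q=\rho(h).
\end{equation}
Part (b) now yields $\Lambda(h)\ge\phi(q_m,h)>\nu_m$ for all $h\ne h_m$. \hfill$\square$

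\section{Problem Statement}\label{sec:prob}

We consider the protocol of \cite{etfa,source} with $k_p,k_d>0$. For $t\in[t_k,t_{k+1})$,
\begin{equation}\label{eq:mas}
\dot x_i(t)=v_i(t),\qquad
\dot v_i(t)=\frac1{\delta_i}\sum_{j\in\mathcal N_i}\big(k_px_j(t_k)+k_dv_j(t_k)\big)-k_px_i(t)-k_dv_i(t).
\end{equation}
A sampling sequence is \emph{admissible} if $t_0=0$, $0<t_{k+1}-t_k\le\bar\tau<\infty$ and $t_k\to\infty$. No positive lower bound on the intervals is imposed. The network \emph{reaches consensus} if $x_i-x_j\to0$ and $v_i-v_j\to0$ for all $i,j$, all initial states and all admissible sequences.

From now on we multiply time by $\sqrt{k_p}$ and rescale the velocities accordingly. The gains become $1$ and $2\zeta$, and the intervals $h_k=t_{k+1}-t_k$ lie in $(0,\bar h]$, where
\[
\zeta=\frac{k_d}{2\sqrt{k_p}},\qquad \bar h=\sqrt{k_p}\,\bar\tau .
\]
The graph is fixed, but we know only that
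\[
\lambda_2,\dots,\lambda_n\in[-\nu,\bar\lambda],\qquad 0<\nu\le1,\quad-\nu\le\bar\lambda<1 .
\]
The setting of \cite{source} is $\nu=1$. We seek the values of $\bar h$ for which consensus is guaranteed.

\section{Convergence properties}\label{sec:conv}

We first treat the individual modes, then compare the outcome with LMI tests, and finally return to the network.

\subsection{Stability analysis}

As in \cite{cepeda,etfa}, write $x=Tz$, where $T$ diagonalizes $W_d$ and has first column $\vec1$. The coordinate associated with an eigenvalue $\lambda$ obeys
\[
\ddot z(t)+2\zeta\dot z(t)+z(t)=\lambda\big(z(t_k)+2\zeta\dot z(t_k)\big).
\]
We use the state $y=[\,z+2\zeta\dot z\ \ \ \dot z\,]^T$ and call it the \emph{mode} $\lambda$. Consensus holds exactly when the modes $\lambda_2,\dots,\lambda_n$ tend to zero.

A mode is \emph{$\bar h$-stable} if $y(t)\to0$ for every initial state and every admissible sequence. Let $h^*=h^*(\nu,\bar\lambda)$ be the supremum of the $\bar h$ for which all modes $\lambda\in[-\nu,\bar\lambda]$ are $\bar h$-stable.

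Put $\mu=1-\lambda$ and
\[
F=\begin{bmatrix}-2\zeta&1\\-1&0\end{bmatrix},\qquad L=\diag(\mu,1),\qquad J=\diag(\mu,-1).
\]
Then $\dot y(t)=F\big(y(t)-y(t_k)+Ly(t_k)\big)$. Hence, for $0\le h\le h_k$,
\begin{equation}\label{eq:M}
y(t_k+h)=M(h)\,y(t_k),\qquad M(h)=I-(I-e^{Fh})L .
\end{equation}

\begin{lemma}\label{lem:cayley}
Let $\lambda<1$ and $h>0$. Then $\det(I-M)>0$, and the Cayley transform $N=(I+M)(I-M)^{-1}$ is
\begin{equation}\label{eq:N}
N(h)=\begin{bmatrix}(\alpha+\lambda)/\mu&\beta/\mu\\-\beta&\gamma\end{bmatrix}.
\end{equation}
In particular, $JN(h)$ is symmetric, and
\begin{equation}\label{eq:Nstar}
\det N=\frac{\gamma(\Lambda+\lambda)}{\mu},\qquad
N_*:=\lim_{h\to0}hN(h)=\begin{bmatrix}0&2/\mu\\-2&4\zeta\end{bmatrix}.
\end{equation}
\end{lemma}

{\em Proof:} Since $(F+\zeta I)^2=-\omega^2I$,
\begin{equation}\label{eq:exp}
e^{Fh}=e^{-\zeta h}\big(CI+S\,(F+\zeta I)\big).
\end{equation}
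Therefore $\det(I-e^{Fh})=2e^{-\zeta h}D>0$, and
\begin{equation}\label{eq:N0}
N_0(h):=2(I-e^{Fh})^{-1}-I=\frac{\sinh(\zeta h)I+S\,(F+\zeta I)}{D}=\begin{bmatrix}\alpha&\beta\\-\beta&\gamma\end{bmatrix}.
\end{equation}
By \eqref{eq:M}, $\det(I-M)>0$ and $N=2(I-M)^{-1}-I=L^{-1}(N_0+I-L)$, which is \eqref{eq:N}. The remaining claims follow from \eqref{eq:lim} and \eqref{eq:phi}. \hfill$\square$

Because $J$ does not depend on $h$, the next lemma can diagonalize the Lyapunov inequality for all $h$ at once.

\begin{lemma}\label{lem:lyap}
Let $\lambda<1$ and $0<q<\min\{\mu\zeta,1/\zeta\}$. Define
\[
m_1(h)=\lambda+\phi(q,h),\qquad m_2(h)=\gamma\mu^2-2\beta\mu q-(\alpha+\lambda)q^2 .
\]
\begin{enumerate}
\item[(a)] Suppose that $m_1,m_2>0$ on $(0,\bar h]$. Then there is a symmetric $P>0$ such that
\begin{equation}\label{eq:quad}
M(h)^TPM(h)<P\qquad\text{for all }h\in(0,\bar h].
\end{equation}
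Moreover, there are $K,c>0$ such that
\begin{equation}\label{eq:decay}
\|y(t)\|\le Ke^{-ct}\|y(0)\|
\end{equation}
for all admissible sequences and all modes in a neighborhood of $\lambda$.
\item[(b)] If $\lambda\le0$, then $m_2(h)>0$ for all $h>0$.
\end{enumerate}
\end{lemma}

{\em Proof:} (a) The hypothesis on $q$ gives $q^2<\mu$. The vectors
\begin{equation}\label{eq:basis}
\xi=[\,1\ \ q\,]^T,\qquad\eta=[\,q\ \ \mu\,]^T
\end{equation}
satisfy $\xi^TJ\eta=0$, $\xi^TJ\xi=\mu-q^2$ and $\eta^TJ\eta=-\mu(\mu-q^2)$. For $u=u_1\xi+u_2\eta$ and $u'=u_1'\xi+u_2'\eta$, define
\[
u^TPu'=(u_1\xi-u_2\eta)^TJu'=(\mu-q^2)(u_1u_1'+\mu u_2u_2').
\]
Then $P$ is symmetric and positive definite. Let $V(y)=y^TPy$ and $u=(I-M)y$, so that $(I+M)y=Nu$. Since $JN$ is symmetric, the mixed terms cancel in
\[
V(y)-V(My)=u^TPNu=(u_1\xi-u_2\eta)^TJN(u_1\xi+u_2\eta).
\]
By \eqref{eq:N}, $\xi^TJN\xi=m_1$ and $\eta^TJN\eta=-m_2$. Thus
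\begin{equation}\label{eq:key}
V(y)-V(My)=m_1u_1^2+m_2u_2^2 ,
\end{equation}
which proves \eqref{eq:quad}.

As $h\to0$,
\[
hm_1\to4q(1-\zeta q)>0,\qquad hm_2\to4\mu(\mu\zeta-q)>0,\qquad (I-M)/h\to-FL .
\]
So $hm_1$ and $hm_2$ extend to positive continuous functions on $[0,\bar h]$, and $(I-M)/h$ extends to a continuous invertible matrix function. By \eqref{eq:key}, there is $c>0$ with $V(y)-V(M(h)y)\ge2chV(y)$ for all $h\in(0,\bar h]$. Hence $V(y(t_k))\le e^{-2ct_k}V(y(0))$. Since $M$ is bounded on $[0,\bar h]$, \eqref{eq:decay} follows. For fixed $q$, the matrix $P$ and the extended functions are jointly continuous in $(h,\lambda)$. The constants can therefore be chosen uniformly near $\lambda$.

(b) Put $p=q/\mu$. Then $0<p<\zeta$, and $p<1$ because $q^2<\mu$ and $\mu\ge1$. We have
\[
m_2/\mu^2\ \ge\ \psi(p):=\gamma-2\beta p-\alpha p^2=\alpha(1-p^2)+2\beta(\zeta-p).
\]
This is positive if $\beta\ge0$. If $\beta<0$, then $\zeta<1$. In that case the concave function $\psi$ is positive at $0$ and at $\zeta$, and hence at $p$. \hfill$\square$

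We now define two thresholds. If $\nu<\nu_m$, set $h_F(\nu)=h_Q(\nu)=\infty$. If $\nu\ge\nu_m$, let
\begin{align}
h_F(\nu)&=\min\{h>0:\ \Lambda(h)=\nu\},\label{eq:hF}\\
h_Q(\nu)&=\min\{h>0:\ \phi(q_\nu,h)=\nu\},\qquad q_\nu=\min\{\rho(h_F(\nu)),\,(1+\nu)\zeta\}.\label{eq:hQ}
\end{align}
By Lemma~\ref{lem:scalar}, $h_F\le h_m$, $\Lambda'(h_F)\le0$ and $0<q_\nu<1/(2\zeta)$. Consider the condition
\begin{equation}\label{eq:E}
\rho(h_F(\nu))\le(1+\nu)\zeta .
\end{equation}
If it holds, then $h_Q=h_F$ by \eqref{eq:env} and Lemma~\ref{lem:scalar}(b). If it fails, then $\phi(q_\nu,h_F)<\nu$ by \eqref{eq:phi}, so $0<h_Q<h_F$.

\begin{theorem}\label{thm:main}
Let $\zeta>0$, $0<\nu\le1$ and $-\nu\le\bar\lambda<1$.
\begin{enumerate}
\item[(a)] If $\bar h<h_Q(\nu)$, then \eqref{eq:decay} holds for all $\lambda\in[-\nu,\bar\lambda]$ and all admissible sequences, with $K$ and $c$ depending only on $\zeta,\bar h,\nu,\bar\lambda$. Each of these modes admits a $P>0$ satisfying \eqref{eq:quad}.
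\item[(b)] If $\bar h\ge h_F(\nu)$, the mode $-\nu$ is not $\bar h$-stable. Consequently $h_Q(\nu)\le h^*\le h_F(\nu)$, and $h^*=\infty$ if and only if $\nu<\nu_m$.
\item[(c)] For $\nu\ge\nu_m$, we have $h^*=h_F(\nu)$ if and only if \eqref{eq:E} holds.
\end{enumerate}
\end{theorem}

{\em Proof:} (a) By compactness of $[-\nu,\bar\lambda]$, it suffices to verify the hypotheses of Lemma~\ref{lem:lyap}(a) at each $\lambda$.

\emph{Negative $\lambda$.} Let $\hat q=q_\nu$ if $\nu\ge\nu_m$, and $\hat q=q_m$ otherwise. In both cases $0<\hat q\le(1+\nu)\zeta$, $\hat q<1/\zeta$, and $\phi(\hat q,\cdot)>\nu$ on $(0,\bar h]$. Since $\phi(\hat q,h)\to\infty$ as $h\to0$, there is $\kappa\in(0,1)$ with $\kappa\phi(\hat q,\cdot)>\nu$ on $(0,\bar h]$. For $\lambda=-s\nu$ with $0<s\le1$, take $q=\kappa s\hat q$. Then $0<q<1/\zeta$ and
\[
q<s(1+\nu)\zeta\le(1+s\nu)\zeta=\mu\zeta .
\]
By \eqref{eq:conc}, $m_1\ge s\big(\kappa\phi(\hat q,h)-\nu\big)>0$ on $(0,\bar h]$. Lemma~\ref{lem:lyap}(b) gives $m_2>0$.

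\emph{Nonnegative $\lambda$.} By \eqref{eq:conc} and Lemma~\ref{lem:scalar}(c), $m_1>0$ whenever $0<q\le q_m$. By \eqref{eq:lim}, the functions $\beta/\gamma$, $\alpha/\gamma$ and $1/\gamma$ are bounded on $(0,\bar h]$. Hence $m_2/\gamma\to\mu^2$ uniformly on this interval as $q\to0$, and every sufficiently small $q>0$ works.

(b) For $\lambda=-\nu$, \eqref{eq:Nstar} gives $\det N(h_F)=0$. So $M(h_F)$ has the eigenvalue $-1$, and constant sampling with period $h_F$ has a solution that does not decay.

(c) If \eqref{eq:E} holds, then $h_Q=h_F$, and (b) applies. Suppose that it fails. Take $\lambda=-\nu$ and evaluate $\rho$ and $\gamma$ at $h_F$, so that $\rho>\mu\zeta$. Since $N(h_F)$ is singular,
\[
N(h_F)=\gamma\begin{bmatrix}-\rho^2/\mu&\rho/\mu\\-\rho&1\end{bmatrix},\qquad
\tr\big(N_*N(h_F)\big)=4\gamma\Big(\zeta-\frac\rho\mu\Big)<0 .
\]
Hence $\det\big(I+N(\varepsilon)N(h_F)\big)=1+\tr\big(N(\varepsilon)N(h_F)\big)$ is negative for some small $\varepsilon\in(0,h_F)$. By continuity, $\det\big(I+N(\varepsilon)N(h)\big)<0$ for some $h\in(\varepsilon,h_F)$. From the definition of $N$,
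\[
(I-M(\varepsilon))\big(I+N(\varepsilon)N(h)\big)(I-M(h))=2\big(I+M(\varepsilon)M(h)\big).
\]
By Lemma~\ref{lem:cayley}, $\det\big(I+M(\varepsilon)M(h)\big)<0$. So $M(\varepsilon)M(h)$ has a real eigenvalue smaller than $-1$. Alternating the intervals $h$ and $\varepsilon$ produces an unbounded solution, and $h^*\le h<h_F$. \hfill$\square$

It remains to express \eqref{eq:E} in terms of the gains. Let $r_c\approx0.4745$ be the positive solution of $re^{\pi r/2}=1$, and set
\begin{equation}\label{eq:zc}
\zeta_c=\frac{r_c}{\sqrt{1+r_c^2}}\approx0.4287 .
\end{equation}
The inequality $\zeta\ge\zeta_c$ reads $k_d^2/k_p\ge4\zeta_c^2\approx0.735$.

\begin{theorem}\label{thm:gains}
Let $0<\nu\le1$ and $-\nu\le\bar\lambda<1$.
\begin{enumerate}
\item[(a)] If $\zeta\ge\zeta_c$, then $h^*=h_Q(\nu)=h_F(\nu)$. All modes $\lambda\in[-\nu,\bar\lambda]$ are $\bar h$-stable if and only if $\bar h<h_F(\nu)$.
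\item[(b)] If $\zeta<\zeta_c$ and $\nu=1$, then $h^*<h_F(1)$ and $h_Q(1)\le h^*\le2h_Q(1)$.
\item[(c)] If $\nu=1$ and $\zeta\to0$, then both $h_Q(1)$ and $h^*$ equal $8\zeta+O(\zeta^3)$, uniformly in $\bar\lambda$.
\end{enumerate}
\end{theorem}

{\em Proof:} (a) The case $\nu<\nu_m$ is contained in Theorem~\ref{thm:main}, so let $\nu\ge\nu_m$. Substituting $\nu=\Lambda(h_F)$ shows that \eqref{eq:E} is equivalent to $\chi(h_F)\ge0$, where
\[
\chi(h)=\zeta\,(e^{\zeta h}+C)-\omega^2S .
\]
This is clear for $\zeta\ge1$. For $\zeta<1$, put $r=\zeta/\omega$ and $\theta=\omega h\in(0,\pi)$. Then
\[
\chi/\omega=re^{r\theta}+r\cos\theta-\sin\theta ,
\]
and $\zeta\ge\zeta_c$ means $re^{\pi r/2}\ge1$. With $s=\theta-\pi/2$, this gives $\chi/\omega\ge e^{rs}-(\cos s+r\sin s)$. The function $e^{-rs}(\cos s+r\sin s)$ has derivative $-(1+r^2)e^{-rs}\sin s$, so its maximum on $|s|\le\pi/2$ is $1$. Thus $\chi(h_F)\ge0$, and Theorem~\ref{thm:main} gives the claim.

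(b) Now $r<r_c<1/2$. The sign of $\Lambda-1$ is that of
\[
G(\theta)=e^{-r\theta}+\cos\theta-r\sin\theta .
\]
This function decreases on $[0,\pi/2]$, and $G(\pi/2)>0$. So its first zero $\theta_F=\omega h_F(1)$ lies in $(\pi/2,\pi)$. Using $e^{-r\theta_F}=r\sin\theta_F-\cos\theta_F$, we find
\[
e^{-r\theta_F}\chi(h_F)/\omega=(1+r^2)\sin\theta_F\cos\theta_F<0 .
\]
Hence \eqref{eq:E} fails, and $h^*<h_F(1)$.

To prove $h^*\le2h_Q(1)$, evaluate all functions at $h=h_Q(1)$. Put $\theta=\omega h<\pi$, $q=q_\nu=2\zeta<1$ and $b=q\beta>0$. Then $\gamma=\alpha+b$, and \eqref{eq:hQ} becomes
\begin{equation}\label{eq:root}
(1-q^2)\alpha+(2-q^2)b=1 .
\end{equation}

\emph{Case $\theta>1.2$.} By \eqref{eq:root},
\[
1\le\alpha+2b=\frac{\sinh r\theta+3r\sin\theta}{\cosh r\theta-\cos\theta}\le\frac{\sinh r\pi+3r}{1-\cos1.2}.
\]
The last expression is below $0.98$ for $r\le0.1$, so $r>0.1$. Then $G(2.4)<e^{-0.24}+\cos2.4-0.1\sin2.4<0$. Therefore $\theta_F<2.4<2\theta$, and $h^*<2h_Q(1)$.

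\emph{Case $\theta\le1.2$.} Here $r\theta\le0.6$, so
\[
\frac\alpha b=\frac12\Big(\frac{\sinh r\theta}{r\theta}\cdot\frac{\theta}{\sin\theta}-1\Big)<0.2,\qquad
d:=\alpha\gamma+\beta^2\ge\frac{\cosh0.6+\cos1.2}{\cosh0.6-\cos1.2}>1.85 .
\]
By \eqref{eq:root}, $b<1$. Hence $\alpha\gamma<0.24$ and $\beta>1.25$. Using \eqref{eq:root} again, $q(2-q^2)\le1/\beta<0.8$. The concave function $q(2-q^2)$ exceeds $0.8$ at $0.45$ and at $1$. So $q<0.45$, and $b\le1/(2-q^2)<0.56$.

From $N_0(h)=(I+e^{Fh})(I-e^{Fh})^{-1}$ we obtain $N_0(2h)=\frac12\big(N_0(h)+N_0(h)^{-1}\big)$. Therefore
\[
\alpha(2h)+2\gamma(2h)=\frac12\Big(3\alpha+2b+\frac{3\alpha+b}{d}\Big)<\frac{0.56}2\Big(2.6+\frac{1.6}{1.85}\Big)<1 .
\]
For $\lambda=-1$ we have $2\tr N=\alpha+2\gamma-1$. If this is negative, $N$ has an eigenvalue with negative real part, so $M$ has one outside the unit disc. Thus, for any $\ell>0$,
\begin{equation}\label{eq:trace}
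\alpha(\ell)+2\gamma(\ell)<1\quad\Longrightarrow\quad h^*\le\ell .
\end{equation}
Taking $\ell=2h$ completes this case.

(c) As $h\to0$, Taylor expansion of \eqref{eq:abc} gives $\alpha=O(\zeta h)$ and $\beta=2/h+O(h)$, uniformly in $\zeta\le1/2$. Hence, uniformly for $0<h\le9\zeta$, both
\[
\phi(2\zeta,h)=(1-4\zeta^2)\alpha+4\zeta(1-2\zeta^2)\beta\qquad\text{and}\qquad\alpha+2\gamma=3\alpha+4\zeta\beta
\]
equal $(8\zeta/h)(1+O(\zeta^2))$. The first estimate gives $h_Q(1)\ge8\zeta-O(\zeta^3)$. The second, with \eqref{eq:trace}, gives $h^*\le8\zeta+O(\zeta^3)$. \hfill$\square$

\subsection{Comparison with LMI conditions}

For all gains, $h_Q$ is the exact limit of quadratic certificates, even if a different matrix $P$ is allowed for each eigenvalue.

\begin{theorem}\label{thm:quad}
Let $\zeta>0$ and $\lambda=-\nu\in[-1,0)$. A symmetric $P>0$ satisfying \eqref{eq:quad} exists if and only if $\bar h<h_Q(\nu)$.
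\end{theorem}

{\em Proof:} Sufficiency is part of Theorem~\ref{thm:main}(a). If $\bar h\ge h_F$, no such $P$ exists, because $M(h_F)$ has the eigenvalue $-1$.

Suppose that $h_Q\le\bar h<h_F$ and that $P$ satisfies \eqref{eq:quad}. Then \eqref{eq:E} fails, and by Lemma~\ref{lem:scalar}(a),
\[
q:=q_\nu=\mu\zeta<\rho(h_F)<\rho(h_Q).
\]
Inequality \eqref{eq:quad} says that $u^TPN(h)u>0$ for all $u\ne0$ and $h\in(0,\bar h]$. Multiplying by $h$ and letting $h\to0$ gives $u^TPN_*u\ge0$.

Take $\xi$ and $\eta$ as in \eqref{eq:basis}. By \eqref{eq:Nstar}, $N_*\eta=2\xi$, so $\eta^TP\xi\ge0$. On the other hand, at $h=h_Q$ we have $\xi^TJN\xi=\phi(q,h_Q)-\nu=0$. Hence $N\xi=\sigma\eta$ for a scalar $\sigma$. Comparing second components gives $\sigma\mu=\gamma\,(q-\rho(h_Q))<0$. Then $\xi^TPN\xi=\sigma\,\xi^TP\eta\le0$, a contradiction. \hfill$\square$

The functional used in \cite[Theorem 3]{source} is a quadratic form of the mode at each $t_k$. Within a sampling interval it dominates that form and decreases strictly. Feasibility of those LMIs therefore implies \eqref{eq:quad} for $\lambda=-1$, and hence $\bar h<h_Q(1)$. The same limit binds every test that implies \eqref{eq:quad}, such as those of \cite{etfa,fridman,seuret,briat} applied to the range $(0,\bar h]$.

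The improvement over \cite{source} is strict for every pair of gains. In the original time scale, the first two LMIs there are
\[
\begin{bmatrix}Q_1^T\Gamma_j+\Gamma_j^TQ_1&P-Q_1^T+\Gamma_j^TQ_2\\ P-Q_1+Q_2^T\Gamma_j&-Q_2-Q_2^T+\bar\tau R\end{bmatrix}<0,\qquad
\Gamma_j=\begin{bmatrix}0&1\\-\mu_jk_p&-\mu_jk_d\end{bmatrix},
\]
with $P,R>0$, $\mu_1=2$ and $\mu_2=1-\bar\lambda$. Multiplying by $[\,I\ \ \Gamma_j^T\,]$ and its transpose gives $P\Gamma_j+\Gamma_j^TP<0$. As in \cite{shorten}, $\Gamma_2+s\Gamma_1^{-1}$ is then Hurwitz for every $s>0$, so $\Gamma_1\Gamma_2$ has no negative eigenvalue. This product has trace $k_d^2\mu_1\mu_2-k_p(\mu_1+\mu_2)$ and determinant $k_p^2\mu_1\mu_2$. It follows that the LMIs are infeasible for \emph{every} $\bar\tau>0$ as soon as
\begin{equation}\label{eq:infeas}
\bar\lambda\ge1-\big(2\zeta+1/\sqrt2\big)^{-2}.
\end{equation}
In contrast, $h_Q(1)$ is positive and does not depend on $\bar\lambda$.

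\subsection{Consensus among agents}

\begin{theorem}\label{thm:net}
Consider the network \eqref{eq:mas} with $k_p,k_d>0$ on a fixed connected undirected graph.
\begin{enumerate}
\item[(a)] If $\lambda_n\ge-\nu$ and $\sqrt{k_p}\,\bar\tau<h_Q(\nu)$, the network reaches consensus exponentially. In particular, $\sqrt{k_p}\,\bar\tau<h_Q(1)$ suffices for every graph.
\item[(b)] The network reaches consensus for every finite $\bar\tau$ if and only if $\lambda_n>-\nu_m$.
\item[(c)] If $\zeta\ge\zeta_c$, the network reaches consensus if and only if $\sqrt{k_p}\,\bar\tau<h_F(-\lambda_n)$.
\item[(d)] Fix $n\ge2$ and $\bar\lambda\in[0,1)$, and consider all connected graphs on $n$ nodes with $\lambda_2\le\bar\lambda$. If $\zeta\ge\zeta_c$, they all reach consensus if and only if $\sqrt{k_p}\,\bar\tau<h_F(1)$. If $\zeta<\zeta_c$, the supremum of the $\bar\tau$ for which they all do lies between $h_Q(1)/\sqrt{k_p}$ and twice this value. As $\zeta\to0$, it equals $(4k_d/k_p)(1+O(\zeta^2))$.
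\end{enumerate}
\end{theorem}

{\em Proof:} Since the first column of $T$ is $\vec1$, consensus is equivalent to $\bar h$-stability of the modes $\lambda_2,\dots,\lambda_n$. Parts (a) and (b) follow from Theorem~\ref{thm:main}, and part (c) from Theorem~\ref{thm:gains}(a).

In (d), the lower bounds follow from (a) and Theorem~\ref{thm:gains}. For $\nu=1$, every upper bound in Theorem~\ref{thm:gains} was obtained from the mode $\lambda=-1$. The star on $n$ nodes has $\lambda_n=-1$ and $\lambda_2\le0$, so it belongs to the class and has this mode. \hfill$\square$

Whether the agents also come to rest is decided by the mode $\lambda_1=1$.

\begin{lemma}\label{lem:uem}
Assume that the network reaches consensus. If the sampling sequence satisfies
\begin{equation}\label{eq:avg}
\liminf_{k\to\infty}\frac1{t_k}\sum_{j<k}h_j^2>0,
\end{equation}
then $v(t)\to\vec0$ and $x(t)\to x_\infty\vec1$ for some $x_\infty\in\mathbb R$. Condition \eqref{eq:avg} holds if $\inf_kh_k>0$, and it holds almost surely for independent identically distributed intervals. For every $\bar h$ there are admissible sequences, violating \eqref{eq:avg}, for which the conclusion fails.
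\end{lemma}

{\em Proof:} Equations \eqref{eq:M} and \eqref{eq:exp} with $\mu=0$ give
\[
\dot z_1(t_k+h)=E(h)\dot z_1(t_k),\qquad E(h)=e^{-\zeta h}(C+\zeta S)=1-h^2/2+O(h^3).
\]
By \eqref{eq:basic}, $|E(h)|<1$ for $h>0$. Hence $|E(h)|\le e^{-ch^2}$ on $[0,\bar h]$ for some $c>0$. Under \eqref{eq:avg}, $\dot z_1(t)$ decays exponentially, so $z_1(t)$ converges. The two sufficient conditions follow from $h_j^2\ge h_j\inf_kh_k$ and from the strong law of large numbers.

Finally, let $h_k=\varepsilon/(k+1)$ with $\varepsilon$ small. This sequence is admissible and $\prod_kE(h_k)>0$. If $\dot z_1(0)\ne0$, all velocities tend to the same nonzero limit. \hfill$\square$

Convergence to a fixed point is stated in \cite[Lemma 2 and Theorem 4]{source} for all admissible sequences. The last example shows that it requires an additional hypothesis such as \eqref{eq:avg}.

\section{Numerical results}\label{sec:num}

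The values below are evaluations of the formulas above.

Take $k_p=k_d=1$, as in \cite{source}, so that $\zeta=1/2>\zeta_c$. For an unknown graph, the exact margin is the first positive root of
\[
e^{-h/2}+\cos\frac{\sqrt3h}2=\frac1{\sqrt3}\sin\frac{\sqrt3h}2,
\]
namely $h_F(1)\approx1.657$, for every $\bar\lambda\in[0,1)$. By \eqref{eq:infeas}, the LMIs of \cite{source} certify no positive bound once $\bar\lambda\ge4\sqrt2-5\approx0.657$. For these gains, $\nu_m\approx0.611$.

The eight-agent graph simulated in \cite{source} consists of the triangles $\{1,4,8\}$, $\{2,3,4\}$, $\{5,6,7\}$ and the edge $\{4,5\}$. Up to a constant factor, the characteristic polynomial of its matrix $W_d$ is
\[
(\lambda-1)(2\lambda-1)(2\lambda+1)^3(60\lambda^3-33\lambda-7).
\]
Thus $\lambda_2\approx0.831$, and the four LMIs are infeasible for this graph. However, $\lambda_8\approx-0.595>-\nu_m$. By Theorem~\ref{thm:net}(b), this network reaches consensus for every finite $\bar\tau$.

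For $k_p=1$ and $k_d=2$, the gains used in \cite{etfa}, the exact margin for an unknown graph solves $h=1+e^{-h}$ and is about $1.278$. For the weakly damped choice $k_p=1$, $k_d=0.2$, equations \eqref{eq:hQ} and \eqref{eq:trace} place it between $0.76$ and $0.83$.

\section{Conclusions and future work}\label{sec:concl}

For damping ratio at least $\zeta_c$, we have given a closed-form necessary and sufficient condition for the sampled PD protocol to reach consensus on a fixed undirected graph, known or unknown. In this range, irregular sampling has the same margin as the worst constant sampling. For all gains, we have identified the graphs with infinite margin and the exact limit of quadratic certificates.

The exact margin remains open when \eqref{eq:E} fails, which can happen only for $\zeta<\zeta_c$. By Theorem~\ref{thm:quad}, any improvement on $h_Q$ in that case needs more than a common quadratic Lyapunov function. Directed or switching graphs and asynchronous transmissions are not covered by our arguments.

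\end{document}
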